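# Open-Loop Linear-Quadratic Games with a Chain of Leaders: Two State Variables and a Long Horizon Suffice for PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-invariant discrete-time linear-quadratic games in which $n$ players commit to open-loop controls one after another. There are no constraints and the Stackelberg solution is unique. We show that deciding whether the top leader's first control exceeds $1/2$ is PSPACE-complete when $n$ is part of the input and the horizon is written in binary. Hardness holds for scalar controls and one fixed nilpotent $2\times2$ system matrix. It also holds for approximation and for the infinite horizon. With the same matrix, $O(m)$ players can make the top leader repeat a disturbance $2^m$ stages later, so no recursion carrying fewer than $2^m$ continuous variables approximates the solution. The coefficients of these games have polynomially many digits. With one state variable, a fixed stable system coefficient, scalar controls and no costs on the controls of others, the first control can be approximated in polynomial time.

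## 1 Introduction

Linear-quadratic games are widely used in economics and engineering because their equilibria can be computed. For the open-loop Stackelberg solution with one leader, Hungerländer (2008) [7] compares two systems of equilibrium equations:

- The "interwoven-inductions" system (his Theorem 9) extends Corollary 7.1 of Başar and Olsder (1999) [1]. It propagates only the state, but is very hard to solve.
- The "one-induction" system (his Theorem 10) propagates one more vector per follower and is solved by two sweeps.

He names the extension to $n$ leaders as a task for future research. We ask whether a comparably small and easily solved system exists at all, even an approximate one, when the leaders form a chain. This paper sets out

- to show that a chain of leaders acting on two state variables can execute programs on operators (cf. Section 3.3),
- to prove that approximate recursions for such games can require exponentially many variables (cf. Section 4.2),
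- to prove PSPACE-completeness for horizons written in binary, and PSPACE-hardness for the infinite horizon (cf. Section 4.3),
- to show that, for the class of games used in these proofs, one stable state variable does not suffice (cf. Section 4.4).

Open-loop chains of leaders go back to Medanić and Radojević (1978) [11], in continuous time. The usual optimality conditions double in size with each level. That alone proves no lower bound: for quadratic games with lexicographically ordered objectives, Lee et al. (2026) [10] reduce a similar exponential system to a polynomial one. Khan et al. (2026) [9] give a solver for tree-shaped hierarchies which is exact in the linear-quadratic case, but its unknowns are whole trajectories.

The closest hardness results known to us concern $k$-level linear programs. These are $\Sigma^p_{k-1}$-hard by Jeroslow (1985) [8] and $\Sigma^p_{k-1}$-complete by Sugishita and Carvalho (2026) [14]. Those results rest on inequality constraints. In our games there are no constraints, every reaction is affine, and the dimensions of the state and of each control are fixed.

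## 2 Basic Definitions and Basic Insights

### 2.1 Game structure and solution concept

This section fixes the class of games. It is the time-invariant case of Definition 4 in [7] with zero target values, and we also admit an infinite horizon.

**Definition 1.** A *game* has players $1,\dots,n$, stages $K=\{1,\dots,T\}$, states $x_k\in\mathbf R^p$, controls $u^i_k\in\mathbf R^{m_i}$, and

$$x_k=Ax_{k-1}+\sum_jB^ju^j_k+s_k,\qquad L^i=\frac12\sum_{k\in K}\Big(x_k'Q^ix_k+\sum_j u_k^{j\prime}R^{ij}u_k^j\Big),$$

where $Q^i\ge0$, $R^{ii}>0$ and $R^{ij}\ge0$. For $T=\infty$ we require that $A$ has spectral radius below one and that $s$ and the controls are square summable. The game is *linear-quadratic* if $s=0$. It is *simple* if all controls are scalar, so that $B^i=b^i$ is a column, and if there are rows $c^i$ with

$$L^i=\frac12\sum_{k\in K}\big[(c^ix_k)^2+(u^i_k)^2\big].$$

**Definition 2.** The *open-loop Stackelberg solution* is defined by recursion on $n$. If player 1 announces $u^1$, the players $2,\dots,n$ face a game of the same kind with $s$ replaced by $s+B^1u^1$. Its solution is their reaction. Player 1 chooses $u^{1*}$ to minimize $L^1$ subject to this reaction, and the minimum is denoted by $L^{1*}$.

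**Definition 3.** A procedure that computes controls from $s$ has *order $\nu$ at stage $M$* if its outputs after stage $M$ are determined by $s_{M+1},s_{M+2},\dots$ and by $\nu$ real numbers that depend continuously on $s$.

**Remark 1.** Definition 3 allows nonlinear and time-varying recursions. The one-induction system of [7] has order $np$ at every stage, since it passes on the state and $n-1$ multiplier vectors.

### 2.2 The effect of one additional leader

Here we record how a simple game changes when a player is placed above all others.

Operators are bounded and act on real $\ell^2(K)$ or its powers. A prime denotes the adjoint, and constant matrices act stage by stage. The lag operator $V$ is given by $(Vy)_1=0$ and $(Vy)_k=y_{k-1}$. For $S\subseteq K$, $\Pi_S$ is the projection onto the stages in $S$. Let $\hat s$ be the sequence $s$ with $Ax_0$ added to $s_1$.

**Lemma 1.** *Every simple game has a unique solution. There is an invertible operator $F$, independent of $x_0$ and $s$, with $Fx^*=\hat s$. Without players, $F=I-AV$.*

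*Place a new first player with data $(b,c)$ above a game with operator $F$, and put $D=cF^{-1}b$. The new game has the operator $F+bD'c$, and the new player's control is*

$$u^*=-(I+D'D)^{-1}D'cF^{-1}\hat s=-D'cx^*.\tag{1}$$

**Proof:** Without players the claim is the state equation. If the new player chooses $u$, the reaction of the others yields $x=F^{-1}(\hat s+bu)$. His cost is

$$\tfrac12\|u\|^2+\tfrac12\|cF^{-1}\hat s+Du\|^2,$$

and its unique minimizer is (1). Hence $(F+bD'c)x^*=\hat s$. This operator has the inverse $F^{-1}-F^{-1}b(I+D'D)^{-1}D'cF^{-1}$. □

**Remark 2.** The solution is linear in $\hat s$, but the passage from $F$ to $F+bD'c$ is not linear. All our lower bounds come from this nonlinearity.

### 2.3 Some results from the literature

Three known facts are used below.

1. Deciding the truth of a closed quantified Boolean formula, with its quantifier-free part in conjunctive normal form, is PSPACE-complete (Stockmeyer and Meyer (1973) [13]).
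2. The determinant of an integer matrix of encoding length $N$ is computable in work space $O(\log^2N)$ (cf. Cook (1985) [3]).
3. A continuous map from the unit sphere of $\mathbf R^M$ to $\mathbf R^\nu$ with $\nu<M$ takes the same value at two antipodal points (the Borsuk–Ulam theorem).

## 3 Computation by a Chain of Leaders

Throughout this chapter the games are simple, with $p=2$ and

$$A=\begin{pmatrix}0&1\\0&0\end{pmatrix}.\tag{2}$$

Thus $F$ is a $2\times2$ matrix of operators on $\ell^2(K)$. We use three of its entries as registers and change them by adding leaders.

### 3.1 Moves

In this section the elementary changes of $F$ are described.

A *position* consists of a game and two invertible upper triangular rational matrices $P,\tilde P$. Its matrix is $G=PF\tilde P$. There are two kinds of *moves*.

- Multiply $G$ on either side by an invertible upper triangular rational matrix. This does not change the game.
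- The move $[i,j;\gamma]$, where $\gamma$ is the square of a positive rational, adds a leader with $b=\sqrt\gamma\,P^{-1}e_i$ and $c=e_j'\tilde P^{-1}$. Then $D=\sqrt\gamma\,(G^{-1})_{ji}$. By Lemma 1 the move adds $\gamma\,((G^{-1})_{ji})'$ to $G_{ij}$ and leaves the other entries unchanged.

Let $\varepsilon$ be a small power of $1/4$. A position *stores* the triple $(X,Y,Z)$ if

$$G_{11}=I+\varepsilon X,\qquad G_{12}=Y,\qquad G_{22}=I+\varepsilon Z,\qquad \|G_{21}\|\le\varepsilon^3.$$

The norm of a triple is the largest norm of its components. A *polynomial map* of triples is given by noncommutative polynomials with rational coefficients in $X,Y,Z$ and their adjoints.

**Definition 4.** A polynomial map $\Psi$ is *implementable* if there is a finite list of moves, whose parameters are fixed rational functions of $\varepsilon$, with the following property. For every $\rho$ there are $C,\varepsilon_0>0$, independent of $T$, such that for $\varepsilon\le\varepsilon_0$ the list takes any position storing a triple $w$ with $\|w\|\le\rho$ to one storing a triple within $C\varepsilon$ of $\Psi(w)$.

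Polynomial maps are Lipschitz on bounded sets, uniformly in $T$. Hence compositions of implementable maps are implementable. We write maps as assignments, and registers that are not mentioned stay unchanged. All $O(\cdot)$ estimates for operators are in norm and uniform in $T$.

**Lemma 2.** *For every rational $t$ the following maps are implementable:*

1. $X\leftarrow-X'$, *and* $Z\leftarrow-Z'$;
2. $X\leftarrow X\pm YY'$, *and* $Z\leftarrow Z\pm Y'Y$;
3. $Y\leftarrow tY$, $\ Y\leftarrow Y+tI$, *and* $Y\leftarrow Y+t(X-Z)$;
4. $X\leftarrow X+t(Y+Y')$, *and* $Z\leftarrow Z+t(Y+Y')$.

**Proof:** Consider more generally, for bounded $X,Y,Z,U$,

$$G=\begin{pmatrix}I+\varepsilon X&Y\\ \varepsilon U&I+\varepsilon Z\end{pmatrix}.$$

Expanding the inverse at $\varepsilon=0$ gives

$$G^{-1}=\begin{pmatrix}I-\varepsilon(X-YU)+O(\varepsilon^2)&-Y+O(\varepsilon)\\ -\varepsilon U+O(\varepsilon^2)&I-\varepsilon(Z-UY)+O(\varepsilon^2)\end{pmatrix}.\tag{3}$$

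Make the move $[1,1;\varepsilon^{-3}]$ and then multiply the first column by $\varepsilon^3$. The entries of that column become $((G^{-1})_{11})'+\varepsilon^3G_{11}$ and $\varepsilon^4U$. For small $\varepsilon$ the result therefore stores

$$\big(-(X-YU)'+O(\varepsilon),\;Y,\;Z\big).\tag{4}$$

Likewise the move $[2,2;\varepsilon^{-3}]$, followed by multiplication of the second row by $\varepsilon^3$, gives a position storing

$$\big(X,\;Y,\;-(Z-UY)'+O(\varepsilon)\big).\tag{5}$$

*Part 1.* A position that stores a triple has $\|U\|\le\varepsilon^2$. Apply (4) or (5).

*Part 2.* By (3), the move $[2,1;\varepsilon]$ produces $U=-Y'+O(\varepsilon)$. Following it by (4) implements $X\leftarrow-X'-YY'$. Applying part 1 afterwards gives the plus sign, and applying it beforehand gives the minus sign. For $Z$ use (5).

*Part 3.* Multiply the first row by $t+\varepsilon$ and divide the first column by the same number. This replaces $Y$ by $tY+O(\varepsilon)$ and leaves $U=O(\varepsilon)$, also when $t=0$. Two applications of (4) complete the first map.

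The second map is implemented by multiplying on the right by $\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$. For the third, put $\tau=t/\varepsilon$. Then

$$\begin{pmatrix}1&-\tau\\0&1\end{pmatrix}G\begin{pmatrix}1&\tau\\0&1\end{pmatrix}=\begin{pmatrix}G_{11}-\tau G_{21}&Y+t(X-Z)-\tau^2G_{21}\\G_{21}&G_{22}+\tau G_{21}\end{pmatrix}.$$

Since $\|G_{21}\|\le\varepsilon^3$, each register has an error $O(\varepsilon)$.

*Part 4.* Use parts 2 and 3 and the identity

$$(Y+\tfrac t2I)(Y+\tfrac t2I)'-(Y-\tfrac t2I)(Y-\tfrac t2I)'=t(Y+Y').$$

For $Z$, reverse the order of the factors. □

**Remark 3.** Computing approximately with $2\times2$ matrices that depend on a small parameter is an idea used for algebraic branching programs by Bringmann, Ikenmeyer and Zuiddam (2018) [2]. Their operation is matrix multiplication, whereas ours is the addition of a leader.

### 3.2 Some results about polynomial maps

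Next we enlarge the supply of operations. An *instruction* is a map from symmetric triples to symmetric triples that is the restriction of an implementable map. Compositions of instructions are instructions.

**Lemma 3.** *The following maps are instructions, also with the registers permuted:*

1. *every map that replaces $X,Y,Z$ by rational linear combinations of $X,Y,Z,I$;*
2. $Z\leftarrow Z+\psi(X)$, *for every rational polynomial $\psi$;*
3. $Z\leftarrow Z+\psi(X)Y\chi(X)+\chi(X)Y\psi(X)$, *for all rational polynomials $\psi,\chi$.*

**Proof:** On symmetric triples Lemma 2 provides $Z\leftarrow-Z$ and $Y\leftarrow Y+t(X-Z)$, hence also $Y\leftarrow Y+t(X+Z)$. So any multiple of $X$ or $Z$ can be added to $Y$. By Lemma 2 we can also add any multiple of $Y$ to $X$ or $Z$, multiply $Y$ by any rational number, and add multiples of $I$ to $Y$. These operations generate the exchanges of registers and then all maps in part 1.

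Let $\mathcal M$ be the set of noncommutative polynomials $\phi(X,Y)$ for which $Z\leftarrow Z+\phi(X,Y)$ is an instruction. By part 1, $\mathcal M$ is a rational vector space and is invariant under exchanging $X$ and $Y$. It contains $I$ and $X$, and by Lemma 2 it contains $Y^2$.

Suppose $\phi(X,Y)$ and $\psi(X)$ lie in $\mathcal M$. We can add $t\psi(X)$ to $Y$, add $\phi$ to $Z$, and subtract $t\psi(X)$ from $Y$ again. Thus $\phi(X,Y+t\psi(X))\in\mathcal M$ for every rational $t$. By interpolation, the coefficient of each power of $t$ lies in $\mathcal M$. We use this three times.

- For $\phi=Y^2$ the coefficient of $t$ is $\psi(X)Y+Y\psi(X)$. In particular $XY+YX\in\mathcal M$.
- For $\phi=XY+YX$ and $\psi=X^k$ the coefficient of $t$ is $2X^{k+1}$. By induction $\mathcal M$ contains all polynomials in $X$. This proves part 2 and gives $Y^3\in\mathcal M$.
- For $\phi=Y^3$ the coefficient of $t^2$ is $\psi^2Y+\psi Y\psi+Y\psi^2$. With the first item this yields $\psi(X)Y\psi(X)\in\mathcal M$.

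Part 3 follows by polarization. □

**Remark 4.** The argument adapts the idea behind Derksen's theorem that affine maps and one quadratic map generate all tame polynomial automorphisms in three or more commuting variables, in characteristic zero (cf. van den Essen (2000) [5], Section 5.2).

### 3.3 The simulation theorem

This section turns sequences of instructions into games.

Fix a finite set of instructions and a number $\rho$. A *program* of length $\ell\ge1$ is a sequence of $\ell$ of these instructions, applied to the triple

$$(\Pi_{\{1\}},\;V+V',\;0).\tag{6}$$

Its *output* $\Omega$ is the final value of $Y$. A horizon $T\le\infty$ is *admissible* if the triple has norm at most $\rho$ at the start and after each instruction.

**Theorem 1.** *From a program of length $\ell$ and an integer $r\ge1$ one can compute, in time polynomial in $\ell+r$, a simple game with matrix (2), rational data and $O(\ell)$ players that has the following property. For every admissible $T$ and every $\hat s=(\sigma,0)$ with $\sigma\in\ell^2(K)$,*

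$$\|u^{1*}-\Omega\sigma\|\le2^{-r}\|\sigma\|,\qquad\big|\sqrt{L^{1*}}-\|\Omega\sigma\|\big|\le2^{-r}\|\sigma\|.\tag{7}$$

*The data $b^i,c^i$ do not depend on $T$.*

**Proof:**

*Start.* Without players and with $P=\tilde P=I$, the matrix $G=I-AV$ stores $(0,-V,0)$. The maps $X\leftarrow X-YY'$, $Z\leftarrow Z-(Y+Y')$ and $Y\leftarrow0$ take this triple to $(\Pi_{\{1\}}-I,\,0,\,V+V')$. One affine instruction then gives (6).

*Execution.* Carry out the moves for these maps and then those for the program. Let $\delta_j$ be the distance between the stored triple and the exact triple after $j$ instructions. Only finitely many implementable maps occur, so there is a constant $C\ge1$ that bounds their error constants and Lipschitz constants on the ball of radius $\rho+1$. After enlarging $C$ if necessary,

$$\delta_0\le C\varepsilon,\qquad \delta_{j+1}\le C\delta_j+C\varepsilon\quad\text{as long as }\delta_j\le1.$$

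The stored triples need not be symmetric, because implementable maps are defined on all triples. It follows that $\delta_\ell\le(2C)^{\ell+1}\varepsilon$, provided $\varepsilon$ is below a fixed constant and this bound is at most one.

*Output.* Let $(X,Y,Z)$ be the stored triple, so that $\|Y'-\Omega\|\le\delta_\ell$. Make the move $[2,1;\varepsilon]$. By (3) the new matrix satisfies

$$(G^{-1})_{21}=\varepsilon Y'+O(\varepsilon^2),\qquad (G^{-1})_{22}=I+O(\varepsilon).$$

Finally add player 1 with

$$b=\kappa^{-1}P^{-1}e_2,\qquad c=\kappa\,e_2'\tilde P^{-1},\qquad\kappa=-\frac{2}{\varepsilon P_{11}}.$$

We have $F^{-1}=\tilde PG^{-1}P$. Since $P$ is upper triangular, $P\hat s=(P_{11}\sigma,0)$. Hence

$$D=I+O(\varepsilon),\qquad cF^{-1}\hat s=-2\,(Y'+O(\varepsilon))\,\sigma.$$

By (1), both $u^{1*}$ and $-cx^*=-cF^{-1}\hat s-Du^{1*}$ have the form $(Y'+O(\varepsilon))\sigma$. Since $L^{1*}=\frac12\|u^{1*}\|^2+\frac12\|cx^*\|^2$, the estimates (7) hold for an $\varepsilon$ with $\log(1/\varepsilon)=O(\ell+r)$.

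There are $O(\ell)$ moves, and their parameters have $O(\ell+r)$ digits. So $P$, $\tilde P$ and all $b^i,c^i$ have $O(\ell(\ell+r))$ digits. They are computed from the list of moves alone, without evaluating any operator. □

## 4 Open-Loop Stackelberg Equilibrium Solutions

This chapter first states the classical optimality conditions, which give the upper bound. Theorem 1 then yields the lower bounds, and the case of one state variable is treated last.

### 4.1 Optimality conditions

The following theorem is the discrete-time form of the classical doubling construction (cf. [11]). We include its proof for completeness.

Let $T<\infty$ and $w=(x,u^1,\dots,u^n)$. Define

$$\mathcal E_{n+1}w=\Big((I-AV)x-\sum_jB^ju^j,\;u^1,\dots,u^n\Big),$$

$$\mathcal E_i=\begin{pmatrix}\mathcal E_{i+1}&\mathcal S_i\\-\mathcal Q_i&\mathcal E_{i+1}'\end{pmatrix},\qquad\mathcal S_i=J_i(R^{ii})^{-1}J_i'.\tag{8}$$

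Here $\mathcal E_{i+1}$ acts on vectors $\xi$ whose initial part is $w$. The matrix $J_i$ puts a control sequence in the place of $u^i$ and zeros elsewhere. The matrix $\mathcal Q_i\ge0$ is block diagonal, with $Q^i$ in the place of $x$, with $R^{ij}$ in the place of $u^j$ for $j\ne i$, and with zeros elsewhere.

**Theorem 2.** *Every game with $T<\infty$ has a unique solution. The matrix $\mathcal E_1$ is nonsingular, and the solution is the initial part of $\mathcal E_1^{-1}(\hat s,0,\dots,0)$.*

**Proof:** We show by backward induction that $\mathcal E_i$ is nonsingular and that, for given $u^1,\dots,u^{i-1}$, the unique outcome is the initial part of $\mathcal E_i^{-1}y$. Here $y=(\hat s,u^1,\dots,u^{i-1},0,\dots,0)$, with as many zeros as needed.

**Basis:** For $i=n+1$ this is the state equation.

**Inductive step:** If player $i$ chooses $u^i$, the outcome is given by $\xi=\mathcal E_{i+1}^{-1}(y+J_iu^i)$. His cost $\frac12\xi'\mathcal Q_i\xi+\frac12u^{i\prime}R^{ii}u^i$ is strictly convex and coercive. Its first-order condition is

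$$R^{ii}u^i+J_i'\lambda=0,\qquad\text{where}\quad\mathcal E_{i+1}'\lambda=\mathcal Q_i\xi.$$

Eliminating $u^i$ gives $\mathcal E_i(\xi,\lambda)=(y,0)$.

If $\mathcal E_i(\xi,\lambda)=0$, then $\xi'\mathcal Q_i\xi=\lambda'\mathcal E_{i+1}\xi=-\lambda'\mathcal S_i\lambda$. Both matrices are positive semidefinite, so $\mathcal Q_i\xi=\mathcal S_i\lambda=0$. Hence $\xi=\lambda=0$. □

**Remark 5.** Few arithmetic operations suffice if either $T$ or $n$ is small. Lemma 1 solves a simple game with $O(n(pT)^3)$ operations. For a linear-quadratic game, (8) is a boundary value problem for a difference equation with constant coefficients and $2^n(p+\sum m_i)$ unknowns per stage. Repeated squaring of its one-step linear relation gives the first controls after $O(\log T)$ Gaussian eliminations of that order.

### 4.2 Results on the order of approximate recursions

We now show that exponentially many variables can be needed even when a large error is tolerated. No complexity assumption is involved.

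**Theorem 3.** *For all $m,r\ge1$ there is a simple game with matrix (2) and $O(m)$ players that has the following properties. Let $M=2^m$, $3M\le T\le\infty$, $x_0=0$ and $s=(\sigma,0)$, where $\sigma$ is supported on the first $M$ stages and $\|\sigma\|=1$.*

1. *The vector $(u^{1*}_{M+1},\dots,u^{1*}_{2M})$ lies within $2^{-r}$ of $(\sigma_1,\dots,\sigma_M)$.*
2. *Every procedure of order less than $2^m$ at stage $M$ misses $u^{1*}$ by at least $1-2^{-r}$ in norm for some such $\sigma$.*

**Proof:** Apply Theorem 1 to $m$ repetitions of the instruction $Y\leftarrow Y^2-2I$, which Lemma 3 provides with $Z$ as working space. All norms stay at most 2.

Extend sequences on $K$ to odd sequences on $\mathbf Z$, with period $2T+2$ if $T<\infty$. The operators $(\Sigma_d\sigma)_k=\sigma_{k-d}+\sigma_{k+d}$ preserve such sequences. They satisfy $\Sigma_1=V+V'$ and $\Sigma_{2d}=\Sigma_d^2-2I$, so $\Omega=\Sigma_M$. For $M<k\le2M$ we have $\sigma_{k+M}=0$ and therefore $(\Omega\sigma)_k=\sigma_{k-M}$. This proves part 1.

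By the Borsuk–Ulam theorem, a procedure of order less than $M$ passes on the same numbers for some pair $\sigma,-\sigma$. Its outputs after stage $M$ then coincide for this pair. By part 1, the two true controls are at distance at least $2(1-2^{-r})$ on those stages. One of them is thus missed by at least $1-2^{-r}$. □

### 4.3 Results on the complexity of the solution

In this section the top leader is made to respond at the stages selected by a quantified Boolean formula. Let

$$\Phi(z_1,\dots,z_v)=\mathsf Q_{v+1}z_{v+1}\cdots\mathsf Q_mz_m\;\varphi(z_1,\dots,z_m),\qquad 0\le v\le m,$$

where the $\mathsf Q_j$ are quantifiers, $m\ge1$, and $\varphi$ is a conjunction of $q\ge1$ clauses. We may assume that no clause contains a variable together with its negation. Put

$$W_\Phi=\Big\{2^v+\sum_{j\le v}z_j2^{j-1}\;:\;\Phi(z_1,\dots,z_v)\text{ is true}\Big\}.$$

**Theorem 4.** *From $\Phi$ and $r$ one can compute, in time polynomial in $m+q+r$, a simple game with matrix (2) and $O(mq)$ players that satisfies (7) with $\Omega=\Pi_{W_\Phi}$ for all $T$ with $2^{m+2}\le T\le\infty$.*

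**Proof:** By Theorem 1 it suffices to give a program of length $O(mq)$ whose instruction set and norm bound do not depend on $\Phi$. The register $Y$ will hold a graph on the stages and $X$ will hold some sets of stages. The register $Z$ is working space and is reset to zero after each use.

**Operations on sets.** We use nine set variables $\mathsf O,\mathsf H,\mathsf U,\mathsf L,\mathsf R,\mathsf W,\mathsf S,\mathsf S_0,\mathsf S_1$. The register $X$ is the sum of their projections with the weights $2,4,\dots,2^9$. The weight 1 is kept free. Multiplying $X$ in (6) by 14 gives $\mathsf O=\mathsf H=\mathsf U=\{1\}$, with the other sets empty.

The projection onto any Boolean combination of these sets is a polynomial in $X$, obtained by interpolation on $\{0,\dots,2^{10}-1\}$. By Lemma 3, assigning a Boolean combination to a set variable is therefore an instruction.

Let $S,\tilde S$ be disjoint Boolean combinations. Suppose that the submatrix of $Y$ with rows $S$ and columns $\tilde S$ is a *matching*: its entries are 0 or 1, with at most one 1 in each row and column. Let $\partial(S,\tilde S)$ be the set of matched elements of $\tilde S$. The instructions

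$$Z\leftarrow Z+\Pi_SY\Pi_{\tilde S}+\Pi_{\tilde S}Y\Pi_S,\qquad X\leftarrow X+Z^2,\qquad Z\leftarrow0$$

record all matched stages with the free weight 1, because $Z^2$ is the projection onto them. One further Boolean assignment stores $\partial(S,\tilde S)$ in a set variable and frees that weight again.

**Growing a tree.** Call $[2^i,2^{i+1})$ *level* $i$. A stage $k$ of level $i$ has the left child $k+2^i$ and the right child $k+2^{i+1}$. The path $z_1,\dots,z_i$ from the root 1, with 0 for left and 1 for right, ends at $2^i+\sum_{j\le i}z_j2^{j-1}$. Let $\Theta_i$ be the adjacency matrix of this tree on the levels $0,\dots,i$.

For $i=0,\dots,m$ and $d=2^i$ we establish the following state.

- $\mathsf H$ is level $i$, and $\mathsf U=[1,2d)$. The sets $\mathsf L,\mathsf R$ consist of the left and right children in $\mathsf U$.
- $Y=\Theta_i+\Delta_i$, where $\Delta_i$ is symmetric, has norm at most 2, and vanishes outside the rows and columns $\ge d$.
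- For $k,j\ge d$, the entry $(k,j)$ of $\Delta_i$ is 1 if $|k-j|=d$ and 0 otherwise, except possibly when both $k,j>T-d$. For $T=\infty$ there is no exception.

*Basis:* For $i=0$ this holds with $\Delta_0=V+V'$.

*Inductive step:* Let $i<m$. The children of level $i$ are found by

$$\mathsf S_0\leftarrow\partial(\mathsf H,K\setminus\mathsf U)=[2d,3d),\qquad\mathsf S_1\leftarrow\partial\big(\mathsf S_0,K\setminus(\mathsf U\cup\mathsf S_0)\big)=[3d,4d).$$

Let $\Pi$ project onto $\mathsf H\cup(K\setminus\mathsf U)=\{k\ge d\}$. Put $Z\leftarrow\Pi Y\Pi=\Delta_i$, and then, using Lemma 3,

$$Y\leftarrow Y-Z+\big(\Pi_{\mathsf H}Z\Pi_{\mathsf S_0}+\Pi_{\mathsf S_0}Z\Pi_{\mathsf H}\big)+\big(Z^2-2\Pi+\Pi_{\mathsf H}\big).$$

The first bracket consists of the edges from level $i$ to its left children.

To evaluate the second bracket, let $d\le k\le T-2d$ and $j\ge d$. Row $k$ of $Z$ and the rows of its neighbours contain no exceptional entries. So for $j\ne k$, the entry $(Z^2)_{kj}$ is 1 if $|k-j|=2d$ and 0 otherwise. The entry $(Z^2)_{kk}$ is 1 for $k\in\mathsf H$ and 2 otherwise. By symmetry, the second bracket thus joins the stages $\ge d$ at distance $2d$, except possibly when both indices exceed $T-2d$.

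Its entries with an index in $\mathsf H$ are the edges to the right children. The remaining entries form $\Delta_{i+1}$. This is the compression of $\Delta_i^2-2I$ to the stages $\ge2d$, so its norm is at most 2. Boolean assignments update $\mathsf L,\mathsf R,\mathsf H,\mathsf U$ and complete the step.

From now on $Y$ is left unchanged. On the stages below $2^{m+1}$ it equals $\Theta_m$. In each use of $\partial$ below, the edges between the two sets join parents only to left children or only to right children, so they form a matching.

**The clauses.** Put $\mathsf W\leftarrow\mathsf H$, the set of all leaves. For each clause set $\mathsf S,\mathsf H,\mathsf U$ equal to $\mathsf O$, and do the following for $j=1,\dots,m$.

1. Compute $\mathsf S_0\leftarrow\partial(\mathsf S,\mathsf L\setminus\mathsf U)$ and $\mathsf S_1\leftarrow\partial(\mathsf S,\mathsf R\setminus\mathsf U)$. These are the left and right children of $\mathsf S$.
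2. Replace $\mathsf S$ by $\mathsf S_0$ if the clause contains $z_j$, by $\mathsf S_1$ if it contains $\neg z_j$, and by $\mathsf S_0\cup\mathsf S_1$ otherwise.
3. In the same way replace $\mathsf H$ by the set of all its children. Then put $\mathsf U\leftarrow\mathsf U\cup\mathsf H$.

At the end $\mathsf S$ is the set of leaves that falsify the clause, and we put $\mathsf W\leftarrow\mathsf W\setminus\mathsf S$. After the last clause, $\mathsf W$ consists of the leaves that satisfy $\varphi$, $\mathsf H$ is level $m$, and $\mathsf U$ is the whole tree.

**The quantifiers.** For $j=m,\dots,v+1$ carry out

$$\mathsf U\leftarrow\mathsf U\setminus\mathsf H,\quad\mathsf S_0\leftarrow\partial(\mathsf W\cap\mathsf L,\mathsf U),\quad\mathsf S_1\leftarrow\partial(\mathsf W\cap\mathsf R,\mathsf U),\quad\mathsf H\leftarrow\partial(\mathsf H\cap\mathsf L,\mathsf U).$$

Then replace $\mathsf W$ by $\mathsf S_0\cap\mathsf S_1$ if $\mathsf Q_j=\forall$, and by $\mathsf S_0\cup\mathsf S_1$ if $\mathsf Q_j=\exists$. This eliminates $z_j$. In the end $\mathsf W=W_\Phi$, and a last instruction puts $\Pi_{\mathsf W}$ into $Y$.

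The program has length $O(mq)$, and its instructions come from a fixed finite set. Between the steps described, $\|X\|<2^{10}$ and $\|Y\|\le5$. Each step is a fixed composition of polynomial maps, so all norms are bounded by an absolute constant. □

**Remark 6.** Building an exponentially large structure in polynomially many parallel steps is the standard way in which parallel machines capture PSPACE; cf. Pratt and Stockmeyer (1976) [12] and Dymond and Cook (1980) [4]. The proof above carries this out with the three registers that a game with two state variables provides.

**Theorem 5.**

1. *Given a linear-quadratic game with rational data and a finite horizon written in binary, it is PSPACE-complete to decide whether the first component of $u_1^{1*}$ exceeds $1/2$. This remains true for simple games with matrix (2) and $x_0=(0,1)'$.*
2. *For these simple games, with $T$ written in binary or with $T=\infty$, it is PSPACE-hard to approximate $u_1^{1*}$ or $L^{1*}$ within any fixed additive error below $1/2$. The same holds for approximating $L^{1*}$ within any fixed factor.*

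**Proof:** For hardness apply Theorem 4 to a closed formula, so that $v=0$, and take $T=2^{m+2}$ or $T=\infty$. With $x_0=(0,1)'$ and $s=0$ we have $\sigma=(1,0,0,\dots)$. The set $W_\Phi$ is $\{1\}$ if $\Phi$ is true and empty otherwise. By (7), the numbers $u^{1*}_1$ and $\sqrt{L^{1*}}$ lie within $2^{-r}$ of 1 in the first case and within $2^{-r}$ of 0 in the second. A sufficiently large constant $r$ proves all hardness claims.

For membership use Theorem 2. The order of $\mathcal E_1$ is $2^nT(p+\sum m_i)$, which is at most exponential in the input length. Any entry can be computed from its indices in polynomial time by descending through (8). The entries of the system have a common denominator of polynomial length. By Cramer's rule the required component is therefore a quotient of determinants of two integer matrices of exponential encoding length.

By Section 2.3 the digits of these determinants can be computed in polynomial space, recomputing matrix entries whenever they are needed. The quotient can then be compared with $1/2$ in polynomial space. □

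**Remark 7.** Primality is expressed by quantified formulas of polynomial size. By Theorem 4 there is thus a time-invariant game with two state variables and polynomially many players in $v$ that behaves as follows. If $\sigma_k=1$ on $[2^v,2^{v+1})$ and $\sigma_k=0$ elsewhere, the top leader's control is close to 1 at the prime stages of this interval and close to 0 at all other stages.

### 4.4 Special case: Simple games with one state variable

Finally we show that the second state variable cannot be dispensed with in simple games with a fixed stable system.

**Theorem 6.** *Fix a rational $a$ with $|a|<1$, and consider simple games with $p=1$ and $A=a$.*

1. *There are $C>0$ and $\theta\in(0,1)$, depending only on $a$, such that for all $n$ and $T$*
$$\big|\partial u_k^{1*}/\partial s_j\big|\le C\,|b^1|\,(c^1)^2\,\theta^{|k-j|}.$$
2. *For rational $b^i,c^i,x_0$ and $s=0$, the number $u_1^{1*}$ can be approximated within $2^{-r}$ in time polynomial in $r$ and the input length. The horizon may be written in binary or be infinite.*

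**Proof:** Let $F_i$ be the operator of the game of the players $i,\dots,n$. Lemma 1 gives

$$F_{n+1}=I-aV,\qquad F_i=F_{i+1}+(b^ic^i)^2(F_{i+1}^{-1})'.\tag{9}$$

As in Newton's iteration for the polar decomposition (cf. Higham (1986) [6]), this recursion changes only the positive factor. Write $I-aV=\Lambda^{1/2}O$, where $O$ is orthogonal and $\Lambda=(I-aV)(I-aV)'$. Then $F_i=f_i(\Lambda)O$ with

$$f_{n+1}(z)=\sqrt z,\qquad f_i=f_{i+1}+(b^ic^i)^2/f_{i+1}.$$

By (1),

$$u^{1*}=-b^1(c^1)^2(F_2^{-1})'F_1^{-1}\hat s=-b^1(c^1)^2g(\Lambda)\hat s,\qquad g=\frac1{f_1f_2}.$$

By induction the $f_i$ are holomorphic for $\operatorname{Re}z>0$, with $\operatorname{Re}f_i(z)\ge\operatorname{Re}\sqrt z\ge\sqrt{\operatorname{Re}z}$. Hence $|g(z)|\le1/\operatorname{Re}z$ there, whatever the players' data are.

The spectrum of $\Lambda$ lies within $2|a|$ of $1+a^2$. Let $g_h$ be the Taylor polynomial of $g$ at $1+a^2$ consisting of the terms of degree below $h$. Cauchy's estimates on a circle of radius strictly between $2|a|$ and $1+a^2$ give

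$$\|g(\Lambda)-g_h(\Lambda)\|\le C\theta^h,$$

with $C$ and $\theta<1$ depending only on $a$. Since $\Lambda$ is tridiagonal, the entry $(k,j)$ of $g_h(\Lambda)$ vanishes for $|k-j|\ge h$. This proves part 1.

The entry $(1,1)$ of $g_h(\Lambda)$ is the same for all $T\ge h$. Replacing $T$ by $\min(T,h)$ therefore changes $u^{1*}_1$ by at most $2C|b^1|(c^1)^2|ax_0|\theta^h$. This is below $2^{-r-1}$ for an $h$ of polynomial size.

For the shortened horizon evaluate (9) with rounding. We have $\|F_i^{-1}\|\le(1-|a|)^{-1}$. So step $i$ multiplies an error of norm at most $(1-|a|)/2$ by at most $1+2(b^ic^i)^2(1-|a|)^{-2}$. The product of these factors is at most exponential in the input length, so polynomially many digits suffice. □

## 5 Conclusion

The one-induction system for a single leader has no counterpart of polynomial order for a chain of leaders, even approximately. Moreover, unless P = PSPACE, no method of any kind approximates the top leader's first control in time polynomial in the length of the data and in $\log T$. Both obstructions appear with two state variables and scalar controls. Neither appears in simple games with one state variable and a fixed stable system.

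Our games use very large and very small coefficients, and we do not know whether hardness persists in fixed dimension for integer data of polynomial magnitude. We have also not shown that the infinite-horizon problem belongs to PSPACE. The case of one state variable with costs on the controls of other players is a further open question.
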